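\documentclass[preprint]{imsart}
\usepackage{amsthm,amsmath,amssymb,natbib,bm,booktabs}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\fb}{\mathrm{BF}^{F}}
\newcommand{\PR}{\mathrm{Pr}}
\newcommand{\cM}{\mathcal{M}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{The smallest inconsistency region that protects ANOVA Bayes factors against data-dependent replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Bayes factors under data-dependent replication}

\begin{abstract}
When the number of levels in ANOVA grows, several $g$-prior Bayes factors select the null model at all small effect sizes. We show that such an inconsistency region is necessary if consistency under the null is to hold when the numbers of replications depend on the data, and we find the smallest possible region by optimal stopping. The intrinsic, robust and hyper-$g$ Bayes factors fail in a simple two-stage design. Maruyama's closed-form Bayes factor satisfies one time-uniform error bound for all adaptive designs. In a $p\times q$ layout with $r$ observations per cell on average, its consistency has a sharp threshold at $p\log r=q\log q$.
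\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
This paper concerns Bayesian model selection in ANOVA when the experimenter decides from the data which levels to replicate. Consider first the one-way layout
\begin{equation*}
y_{ij}=\mu+\alpha_i+\sigma e_{ij},\qquad e_{ij}\sim N(0,1),
\end{equation*}
with levels $i=1,\dots,p$ and replications $j=1,\dots,r_i$. Put $n=\sum_i r_i$ and $\bar r=n/p$. All $\alpha_i$ vanish under the null model $\cM_1$, and they are unrestricted under $\cM_{A+1}$. Write $W_H$, $W_E$ and $W_T=W_H+W_E$ for the between, within and total sums of squares. The effect size is
\begin{equation*}
c_A=\frac{\sum_i r_i(\alpha_i-\bar\alpha)^2}{n\sigma^2},\qquad \bar\alpha=\frac1n\sum_i r_i\alpha_i .
\end{equation*}

Since \cite{Stone} and \cite{BGM}, it has been known that consistency is delicate when
\begin{equation}\label{regime}
p\to\infty,\qquad \bar r\to r\in(1,\infty).
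\end{equation}
From a beta-prime mixture of $g$-priors, \cite{Maruyama} obtained the Bayes factor
\begin{equation}\label{BF}
\fb=\frac{\Gamma(p/2)\Gamma(\{n-p\}/2)}{\Gamma(1/2)\Gamma(\{n-1\}/2)}
\left(\frac{W_T}{W_E}\right)^{(n-p-1)/2}
\end{equation}
of $\cM_{A+1}$ against $\cM_1$. Under \eqref{regime}, it selects $\cM_1$ whenever the limit of $c_A$ is below
\begin{equation*}
h(r)=r^{1/(r-1)}-1;
\end{equation*}
see also \cite{WangSun}. For the intrinsic Bayes factor, \cite{MGC} found a smaller inconsistency region, with boundary
\begin{equation*}
h_I(r)=\frac{r-1}{(r+1)^{(r-1)/r}-1}-1.
\end{equation*}
Maruyama defended such regions on the ground that $\cM_1$ predicts better when $c_A<1/r$. Later work has mostly treated them as a defect. \cite{Wang} constructed priors on $g$ that remove the region, and \cite{MST} ranked Bayes factors by its size and recommended the intrinsic one.

In all of these papers the $r_i$ are fixed in advance. With many levels, however, it is natural to observe every level once and to allocate the replications afterwards. Formula \eqref{BF} involves the design only through $n$ and $p$, so it applies without change. Does it remain consistent under $\cM_1$, and does its inconsistency region play a part in the answer?

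The usual Bayesian argument for optional stopping does not settle this. That argument needs a prior chosen before the data \citep{HHG}, whereas a $g$-prior depends on the realized design, as \cite{HG} stressed. Tests built specifically for adaptive sampling from many populations are given by \cite{KK}, \cite{Imbens} and \cite{SWJ}, and \cite{SRR} bound the risk of an adaptively collected sample mean. We know of no earlier result on the exact amount by which adaptation can inflate $W_H/W_E$ under \eqref{regime}, or on the resulting consistency of Bayes factors.

Theorem \ref{thm:range} shows that, under $\cM_1$, adaptive replication can imitate every effect size below a boundary $h_*(r)$ and none above it. The boundary comes from the optimal stopping of $S_j^2/j$ for a Gaussian random walk $S_j$. By Theorem \ref{thm:region}, $(0,h_*(r))$ is therefore the smallest inconsistency region compatible with null consistency for all adaptive designs. This applies to every mixture of $g$-priors, and the intrinsic region is already too small at $r=2$.

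On the other hand, $h_*(r)<h(r)$ for every $r>1$. Theorem \ref{thm:anytime} turns this inequality into a finite-sample bound for $\fb$ that is uniform over all sample sizes and all designs, including those that add levels adaptively.

Section \ref{sec:design} introduces adaptive designs and the boundary $h_*$. Section \ref{sec:cons} gives the consistency results. Section \ref{sec:two} treats two-way ANOVA, where the shape of the table also matters. Proofs are collected in the Appendix.

\section{Adaptive designs for one-way ANOVA}\label{sec:design}
\subsection{Designs and the estimated effect size}
An \emph{adaptive design} chooses the level $I_t$ of the $t$th observation from the earlier observations, possibly with independent randomization. It then records $\mu+\alpha_{I_t}+\sigma\epsilon_t$, where the $\epsilon_t$ are independent $N(0,1)$ variables. After $n$ observations, $p$ denotes the number of levels used so far, and the quantities of Section \ref{sec:intro} are computed from the realized $r_i$.

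A design is \emph{fixed} if the $I_t$ are deterministic. It is \emph{invariant} if its choices are unchanged by $y\mapsto a+by$ with $b>0$, so that it uses no knowledge of $\mu$ or $\sigma$. Statements under \eqref{regime} refer to a given deterministic sequence of pairs $(n,p)$, with a design of that size for each pair.

Let
\begin{equation}\label{chat}
\nu=n-p,\qquad \hat c=\frac{W_T/n}{W_E/\nu}-1 .
\end{equation}
For given $(n,p)$, this is an increasing function of $W_H/W_E$. In a fixed design, $W_H/\sigma^2\sim\chi^2_{p-1}[nc_A]$ and $W_E/\sigma^2\sim\chi^2_\nu$. Hence, under \eqref{regime}, $c_A\to c$ implies $\hat c\to c$ in probability.

\subsection{An optimal stopping problem}
Let $S_j$ be the partial sums of independent $N(0,1)$ variables and let $Z_j=S_j/\sqrt j$. Define
\begin{equation}\label{V}
V(r)=\sup\{E[Z_T^2]:E[T]=r\},\qquad h_*(r)=\frac{V(r)-1}{r-V(r)},
\end{equation}
where $T\ge1$ ranges over bounded, possibly randomized, stopping times. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

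\begin{thm}\label{thm:V}
\begin{enumerate}
\item The function $h_*$ is continuous on $(1,\infty)$, and $0<h_*(r)<h(r)$.
\item If $1<r\le2\Phi(1/\sqrt3)\doteq1.436$, then $V(r)=1+z\phi(z)$ with $z=\Phi^{-1}(r/2)$. In particular, $h_*(r)\to1$ as $r\downarrow1$.
\item As $r\to\infty$, $h_*(r)\sim2(\log\log r)/r$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix \ref{app:V}. \end{proof}

The order $\log\log r$ in part 3 is familiar from \cite{GP} and \cite{SRR}. The next theorem shows that the exact value of $V$ governs an experiment with many levels, however their sampling is coordinated.

\begin{thm}\label{thm:range}
Assume $\cM_1$ and \eqref{regime}.
\begin{enumerate}
\item For every $\eta>0$, $\PR(\hat c>h_*(r)+\eta)\to0$ uniformly over adaptive designs.
\item For every $c\in[0,h_*(r))$, there are invariant adaptive designs under which $\hat c\to c$ in probability.
\end{enumerate}
\end{thm}
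\begin{proof} See Appendix \ref{app:range}. \end{proof}

\section{Model selection consistency}\label{sec:cons}
Call a Bayes factor \emph{regular} if it has the form $B(\hat c;r_1,\dots,r_p)$ with $B$ nondecreasing in $\hat c$. The BIC approximation is regular. So is every mixture of $g$-priors,
\begin{equation}\label{mix}
\BF=\int\frac{(1+g)^{(n-p)/2}}{(1+gW_E/W_T)^{(n-1)/2}}\,\Pi(dg),
\end{equation}
even when $\Pi$ depends on all of $r_1,\dots,r_p$.

\begin{thm}\label{thm:region}
Assume \eqref{regime}, and let $\BF$ be regular. All limits below are in probability.
\begin{enumerate}
\item Let $0<c<h_*(r)$. Suppose that $\BF\to\infty$ for all fixed designs when $c_A=c$. Then there are invariant adaptive designs for which $\BF\to\infty$ under $\cM_1$.
\item Let $c>h_*(r)$. Suppose that $\BF\to0$ for all fixed designs when $c_A=c$. Then $\BF\to0$ under $\cM_1$ for all adaptive designs.
\item For each $c_0\in(0,h(r))$, there is a closed-form Bayes factor \eqref{mix} which, for fixed designs, tends to $0$ if $\lim c_A<c_0$ and to $\infty$ if $\lim c_A>c_0$.
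\end{enumerate}
\end{thm}
\begin{proof} See Appendix \ref{app:region}. \end{proof}

Thus $h_*(r)$ is exactly the infimum of the boundaries of inconsistency among regular Bayes factors that are consistent under $\cM_1$ for all adaptive designs.

\begin{remark}\label{rem:two-stage}
Two stages are enough to mislead several standard Bayes factors. Let $p$ be even and observe each level once. Then take two more observations at each of the $p/2$ levels closest to the grand mean, so that $\bar r=2$.

Under $\cM_1$, a selected level with first error $e$ contributes $2(e^2+2)/3$ to $W_E/\sigma^2$ in conditional expectation. Apart from $o_P(p)$ levels, the selected ones are those with $|e|<z$, where $z=\Phi^{-1}(3/4)$. Since $E[e^2;|e|<z]=1/2-2z\phi(z)$, the law of large numbers gives
\begin{equation*}
W_E/W_T\to w=\frac12-\frac23z\phi(z)\doteq0.3571 .
\end{equation*}
The integrand of \eqref{mix} is at least $\{(1+g)/(1+gW_E/W_T)^2\}^{p/2}$. Moreover, $1+g>(1+gw)^2$ for $0<g<(1-2w)/w^2\doteq2.24$. Hence $\BF\to\infty$ exponentially fast under $\cM_1$ whenever $\Pi([1,2.2])\ge e^{-o(p)}$.

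This condition holds for the hyper-$g$ and hyper-$g/n$ priors of \cite{Liang}, and for the robust prior recommended by \cite{Bayarri}. It also holds for the intrinsic Bayes factor, which is \eqref{mix} with $g=n/\{(p+1)\sin^2\varphi\}$ and $\varphi$ uniform on $(0,\pi/2)$; see equation (1) of \cite{MST}.
\end{remark}

For $\fb$ we can dispense with \eqref{regime}. In the next theorem a single design runs indefinitely, and $p$ and $\bar r$ may evolve in any data-dependent way. Only times $n$ with $2\le p<n$ are considered.

\begin{thm}\label{thm:anytime}
\begin{enumerate}
\item Assume $\cM_1$.
\begin{enumerate}
\item There are absolute constants $C,\delta,\kappa>0$ such that, for every adaptive design and every $x\ge1$,
\begin{equation}\label{ville}
\PR\left(\fb>x\,\bar r^{-\delta(p-1)}\mbox{ for some }n\right)\le Cx^{-\kappa}.
\end{equation}
In particular, $\fb\to0$ almost surely on the event $\{n-p\to\infty\}$.
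\item No such bound holds with $\kappa>1/2$, even with $\delta=0$ and for invariant designs.
\end{enumerate}
\item Assume $\cM_{A+1}$ and $\sup_i|\alpha_i|<\infty$. For every adaptive design, $\fb\to\infty$ almost surely on the event
\begin{equation}\label{alt}
\liminf_{n\to\infty}\frac{(1-1/\bar r)(1+c_A)}{1+h(\bar r)}>1 .
\end{equation}
This event contains $\{\bar r\to\infty,\ \liminf c_A>0\}$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix \ref{app:anytime}. \end{proof}

\begin{remark}
\begin{enumerate}
\item The reason that $h(r)$ is large enough is as follows. Whatever the past, the $(j+1)$th observation at a level adds at least $\sigma^2j/(j+1)$ to $W_E$ on average. For integer $r$, the geometric mean of $j/(j+1)$ over $j=1,\dots,r-1$ is exactly $1/\{1+h(r)\}$, and the arithmetic mean is at least as large.
\item Protection against adaptation is a different requirement from good prediction. By Theorem \ref{thm:V}, the prediction boundary $1/r$ lies below $h_*(r)$ for all large $r$.
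\item For a fixed design and a single $n$, $E[\fb]=1$ under $\cM_1$, so the error probability is at most $1/x$. By part 1(b), adaptation can raise it to $x^{-1/2+o(1)}$. We do not determine the best $\kappa$ in \eqref{ville}.
\item Theorem \ref{thm:region} concerns regular Bayes factors. A design-free prior on the $\alpha_i$, for example, generally gives a Bayes factor that uses more of the data than $W_H/W_E$ and the $r_i$.
\end{enumerate}
\end{remark}

Table \ref{tab} compares the three boundaries. The entries for $h_*$ come from Theorem \ref{thm:V} and, for $r=2$, from Remark \ref{rem:two-stage} and Theorem \ref{thm:range}.

\begin{table}
\caption{Boundaries of inconsistency regions}\label{tab}
\begin{tabular}{lcccc}\toprule
 & $r\downarrow1$ & $r=1.2$ & $r=1.4$ & $r=2$\\ \midrule
intrinsic, $h_I(r)$ & 0.44 & 0.42 & 0.41 & 0.37\\
required, $h_*(r)$ & 1 & 0.96 & 0.84 & $\ge0.40$\\
Maruyama, $h(r)$ & 1.72 & 1.49 & 1.32 & 1\\ \bottomrule
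\end{tabular}
\end{table}

\section{Two-way ANOVA}\label{sec:two}
\subsection{Designs and the Bayes factors}
Let factor $A$ have $p$ levels (rows) and factor $B$ have $q$ levels (columns). Each row receives exactly $m$ observations, as when rows are blocks of equal size. The first $pq$ observations are placed one in each cell, and the rest are allocated adaptively subject to the row totals. With $n=pm$, we assume
\begin{equation}\label{regime2}
p\ge q\to\infty,\qquad \bar r=n/(pq)\to r\in(1,\infty).
\end{equation}

The five models of \cite{Maruyama} are $\cM_\gamma$ for
\begin{equation*}
\gamma=1,\quad A+1,\quad B+1,\quad A+B+1,\quad (A+1)(B+1).
\end{equation*}
They are the null, row, column, additive and full models, of dimensions $k=1,\ p,\ q,\ p+q-1$ and $pq$. If $R_\gamma$ is the residual sum of squares, his Bayes factors against $\cM_1$ are
\begin{equation*}
\fb_\gamma=\frac{\Gamma(k/2)\Gamma(\{n-k\}/2)}{\Gamma(1/2)\Gamma(\{n-1\}/2)}
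\left(\frac{W_T}{R_\gamma}\right)^{(n-k-1)/2}.
\end{equation*}
Written in this way, they are defined for arbitrary cell counts.

\subsection{Consistency}
Consistency under $\cM_\gamma$ means that $\fb_{\gamma'}/\fb_\gamma\to0$ in probability for each $\gamma'\ne\gamma$. We keep $\sigma$ fixed and take the main effects $\alpha_i$ and $\beta_j$ to be uniformly bounded, with $\sum_i\alpha_i=\sum_j\beta_j=0$. We assume $\liminf p^{-1}\sum_i\alpha_i^2>0$ if the true model contains $A$, and $\liminf q^{-1}\sum_j\beta_j^2>0$ if it contains $B$. The theorem covers the four models under which a spurious effect could be selected.

\begin{thm}\label{thm:two}
Assume \eqref{regime2}.
\begin{enumerate}
\item Under $\cM_1$, $\cM_{B+1}$ and $\cM_{A+B+1}$, the Bayes factors $\{\fb_\gamma\}$ are consistent for all adaptive designs.
\item Assume $\cM_{A+1}$.
\begin{enumerate}
\item If $\limsup\,(p\log r)/(q\log q)<1$, they are consistent for all adaptive designs.
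\item If $\liminf\,(p\log r)/(q\log q)>1$, then for any given parameter values there are adaptive designs under which $\fb_{A+B+1}/\fb_{A+1}\to\infty$ in probability.
\end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof} See Appendix \ref{app:two}. \end{proof}

\begin{remark}
Adaptation therefore cannot produce a spurious interaction, but it can produce a spurious main effect in an elongated table. For fixed designs this does not happen, since $(R_{A+1}-R_{A+B+1})/\sigma^2\sim\chi^2_{q-1}$. The cause is a small bias that accumulates over many rows, as in \cite{Nickell}. Unlike the designs of Theorem \ref{thm:range}, the design in part 2(b) is tuned to the true row means and $\sigma$.
\end{remark}

\appendix
\section{Proof of Theorem \ref{thm:V}}\label{app:V}
\begin{center}{\bfseries preparation}\end{center}
Since $E[Z_{j+1}^2\mid S_j]-Z_j^2=(1-Z_j^2)/(j+1)$, every bounded stopping time satisfies
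\begin{equation}\label{drift}
E[Z_T^2]=1+E\sum_{j=1}^{T-1}\frac{1-Z_j^2}{j+1}.
\end{equation}
Hence $V$ is finite and $V(1)=1$. Stopping times that ignore the data give $V\ge1$, and randomizing between two stopping times shows that $V$ is concave. It follows that $V$ is nondecreasing on $[1,\infty)$ and continuous on $(1,\infty)$.

We also need a standard peeling bound. Let $\ell(x)=\log(1+\log x)$, which is increasing and concave on $[1,\infty)$. For $\eta>0$ put
\begin{equation}\label{D}
D_\eta=\sup_{j\ge1}\{Z_j^2-(2+\eta)\ell(j)\}\ge0 .
\end{equation}
Choose $1<\rho<1+\eta/2$. The maximal inequality for the Gaussian random walk gives $\PR(\max_{\rho^k\le j<\rho^{k+1}}Z_j^2>x)\le2e^{-x/(2\rho)}$. Therefore
\begin{equation*}
\PR(D_\eta>z)\le2e^{-z/(2\rho)}\sum_{k\ge0}(1+k\log\rho)^{-(2+\eta)/(2\rho)}.
\end{equation*}
The series converges, so $D_\eta$ has an exponential tail.

\begin{center}{\bfseries main part}\end{center}
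\emph{Part 3.} By \eqref{D} and Jensen's inequality, $V(r)\le E[D_\eta]+(2+\eta)\ell(r)$.

For the lower bound, fix an integer $m\ge2$ and put
\begin{equation*}
K=\lfloor\log r/\log m\rfloor,\qquad x=2(1-1/m)^2\log K .
\end{equation*}
Let $T$ be the first of the times $m,m^2,\dots,m^K$ at which $Z_j^2\ge x$, or $m^K$ if there is none. Given the walk up to time $m^{k-1}$, the variable $Z_{m^k}$ is normal with variance $1-1/m$. Each attempt thus succeeds with conditional probability at least
\begin{equation*}
\PR\{\chi_1^2\ge2(1-1/m)\log K\}=K^{-(1-1/m)+o(1)},
\end{equation*}
and some attempt succeeds with probability tending to one. As $T\le r$, we get $V(r)\ge V(E[T])\ge(1-o(1))x$. Since $\eta$ and $m$ are arbitrary, $V(r)\sim2\log\log r$, which gives part 3.

\emph{Part 1.} Being concave, nondecreasing and unbounded, $V$ is strictly increasing. So $V(r)>1$ for $r>1$.

Let $E[T]=r$. By \eqref{drift}, $r-E[Z_T^2]=E\sum_{j<T}(j+Z_j^2)/(j+1)$. Apply the arithmetic--geometric mean inequality to the numbers $j/(j+1)$, $j\ge1$, with weights $\PR(T>j)/(r-1)$. Of the terms in $Z_j^2$, keep only the first. This gives
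\begin{equation}\label{amgm}
\frac{r-E[Z_T^2]}{r-1}\ge\exp\left(-\frac{E[\log T]}{r-1}\right)+\frac{E[Z_1^2;T>1]}{2(r-1)} .
\end{equation}
The first term on the right is at least $r^{-1/(r-1)}$, because $E[\log T]\le\log r$.

To obtain a gap that is uniform in $T$, put $u=\PR(T>1)$. Jensen's inequality also gives $E[\log T]\le u\log(r/u)$, which is at most $(\log r)/2$ when $u\le u_0$, for some $u_0=u_0(r)\in(0,1)$. When $u>u_0$, we have $E[Z_1^2;T>1]\ge z_0^2u_0/2$, where $\PR(|Z_1|<z_0)=u_0/2$. In both cases the right side of \eqref{amgm} exceeds $r^{-1/(r-1)}$ by a positive amount depending only on $r$. Hence
\begin{equation*}
1>\frac{r-V(r)}{r-1}=\frac1{1+h_*(r)}>\frac1{1+h(r)} .
\end{equation*}
Continuity of $h_*$ follows from that of $V$.

\emph{Part 2.} Here $\lambda=(1-z^2)/2\ge1/3$. If $E[T]=r$, then \eqref{drift} gives
\begin{equation*}
E[Z_T^2]-1-\lambda(r-1)=E\sum_{j<T}\left(\frac{1-Z_j^2}{j+1}-\lambda\right)\le\frac12E[(z^2-Z_1^2)_+],
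\end{equation*}
since the terms with $j\ge2$ are nonpositive. Equality holds for $T=1+1\{|Z_1|<z\}$. This stopping time has mean $2\Phi(z)=r$ and satisfies $E[Z_T^2]=1+z\phi(z)$. Finally, $r-1\sim2z\phi(z)$ as $z\downarrow0$, so $h_*(r)\to1$.

\section{Proof of Theorem \ref{thm:range}}\label{app:range}
\begin{center}{\bfseries preparation}\end{center}
From now on we set $\sigma=1$. Number the levels in order of first use. Without changing the law of the experiment, we may take the $j$th error at level $i$ from an array $(e_{ij})$ of independent $N(0,1)$ variables \citep[Section 4.6]{LS}. Define
\begin{equation*}
S_{ij}=\sum_{l\le j}e_{il},\qquad Z_{ij}=\frac{S_{ij}}{\sqrt j},\qquad
U=\sum_{t\le n}\epsilon_t^2,\qquad G=\sum_{i\le p}Z_{ir_i}^2 .
\end{equation*}
Then $W_E=U-G$ whatever the means are. Under $\cM_1$, $W_T=U-n\bar\epsilon^2$, where $n\bar\epsilon^2\sim\chi_1^2$.

For quantities $X$ and $Y$ that depend on the time $n$, write $X\preceq Y$ if there are $C,\theta>0$, independent of the design, such that
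\begin{equation*}
\PR(X-Y>z\mbox{ for some }n)\le Ce^{-\theta z}\quad\mbox{for all }z\ge0 .
\end{equation*}
If a condition is attached, only the times satisfying it are included. Such relations can be added, chained, and multiplied by bounded nonnegative factors, and they are unaffected by additive constants. Let $\log_+x=\max(\log x,0)$.

\begin{lem}\label{lem}
Let $\eta>0$, $1<r_0<r_1<\infty$ and $0<b<1/2$. Then
\begin{enumerate}
\item[(i)] $|U-n|\preceq\eta n$;
\item[(ii)] $G\preceq p\{K_0+3\ell(\bar r)\}$ for an absolute constant $K_0$;
\item[(iii)] $G\preceq p\{V(\bar r)+\eta\}$ when $r_0\le\bar r\le r_1$;
\item[(iv)] $\nu\log_+(b\nu/W_E)\preceq0$ when $\nu\ge1$.
\end{enumerate}
\end{lem}

In (iii) we decouple the levels by putting a price on each observation, as in \cite{Whittle}, and multiply one supermartingale per level, as in \cite{KK}.

\begin{proof}
(i) and (ii). If a random walk has negative drift and its steps have an exponential moment, then its supremum has an exponential tail. Applying this to the steps $\pm(\epsilon_t^2-1)-\eta$ gives (i). Let $D^{(i)}$ be the variable \eqref{D} for level $i$, with $\eta=1$. These variables are independent and identically distributed, and concavity of $\ell$ gives $G\le\sum_{i\le p}D^{(i)}+3p\ell(\bar r)$. So (ii) holds with $K_0=E[D^{(1)}]+1$.

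(iii). Fix $s\in[r_0,r_1]$ and let $\lambda$ be a supergradient of $V$ at $s$. Since $V$ is unbounded, $\lambda>0$. Put
\begin{equation*}
X_j=Z_j^2-V(s)-\lambda(j-s)-\eta/2 .
\end{equation*}
By \eqref{V}, $E[X_T]\le-\eta/2$ for every bounded stopping time $T\ge1$. For $0<\theta\le1/4$,
\begin{equation*}
E[e^{\theta Z_{j+1}^2}\mid S_j]
=\left(1-\frac{2\theta}{j+1}\right)^{-1/2}\exp\left(\frac{\theta S_j^2}{j+1-2\theta}\right)
\le e^{\theta/j}e^{\theta Z_j^2}.
\end{equation*}
Thus $e^{\theta X_j}$ is a supermartingale from time $J=\lceil1/\lambda\rceil$ onward. With $X^*=\max_{j\le J}|X_j|$, every stopping time $1\le T\le J$ satisfies
\begin{equation*}
E[e^{\theta X_T}]\le1-\theta\eta/2+\theta^2E[(X^*)^2e^{\theta X^*}].
\end{equation*}
Fix $\theta$ so small that the right side is at most $1$.

Define $u_j(S_j)=e^{\theta X_j}$ for $j\ge J$, and, going backward for $1\le j<J$,
\begin{equation*}
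u_j(S_j)=\max\left\{e^{\theta X_j},\ E[u_{j+1}(S_{j+1})\mid S_j]\right\}.
\end{equation*}
Then $u_j(S_j)$ is a supermartingale that dominates $e^{\theta X_j}$. By backward induction, $E[u_1(S_1)]=\max_{1\le T\le J}E[e^{\theta X_T}]\le1$.

Now consider $M_n=\prod_{i\le p}u_{r_i}(S_{ir_i})$, with $M_0=1$. Each observation either advances one factor or adds a new factor of conditional mean at most $1$. Hence $M_n$ is a nonnegative supermartingale under every design. Ville's inequality $\PR(\sup_nM_n\ge x)\le1/x$ gives
\begin{equation*}
G\preceq p\{V(s)+\lambda(\bar r-s)+\eta/2\}.
\end{equation*}
By continuity of $V$, the right side is at most $p\{V(\bar r)+\eta\}$ for $\bar r$ in a neighborhood of $s$. Finitely many such neighborhoods cover $[r_0,r_1]$.

(iv). Opening a level changes neither $\nu$ nor $W_E$. An error $\epsilon$ at a level with $j\ge1$ earlier errors of mean $\bar e$ increases $\nu$ by one, and increases $W_E$ by
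\begin{equation}\label{update}
\frac j{j+1}(\epsilon-\bar e)^2\ge\frac12(\epsilon-\bar e)^2 .
\end{equation}
For $s>0$, the conditional mean of $e^{-s(\epsilon-\bar e)^2/2}$ is at most $(1+s)^{-1/2}$. So $(1+s)^{\nu/2}e^{-sW_E}$ is a supermartingale. Taking $1+s=1/u$ with $0<u<1$, we obtain for each $k\ge1$
\begin{equation*}
\PR(\nu=k\mbox{ and }W_E\le ku/2\mbox{ for some }n)\le(ue^{1-u})^{k/2}.
\end{equation*}
Put $u=2be^{-z/k}$ and use $e^{-z/k}\ge1-z/k$. The bound is then at most
\begin{equation*}
(2be^{1-2b})^{k/2}e^{-(1-2b)z/2}.
\end{equation*}
Since $2be^{1-2b}<1$, summing over $k$ proves (iv).
\end{proof}

\begin{center}{\bfseries main part}\end{center}
Under $\cM_1$ and \eqref{regime}, both $U/p$ and $W_T/p$ tend to $r$. Hence, uniformly over designs,
\begin{equation}\label{cG}
1+\hat c=\frac{r-1+o_P(1)}{r-G/p+o_P(1)} .
\end{equation}
Lemma \ref{lem}(iii) gives $G/p\le V(r)+o_P(1)$, and $V(r)<r$. This proves part 1.

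For part 2, let $v=r-(r-1)/(1+c)$, which lies in $[1,V(r))$. Randomize between a nearly optimal stopping time and one that ignores the data. This gives $T$, bounded by some $J$, with $E[T]=r$ and $E[Z_T^2]=v$.

The design first observes each level once. Let $\hat\mu$ and $\hat\sigma$ be the mean and standard deviation of the first $k=\lceil\sqrt p\rceil$ observations. For $i=k+1,\dots,p$ in turn, the design applies the rule $T$, with fresh randomization, to the sequence $(y_{ij}-\hat\mu)/\hat\sigma$, $j\ge1$. It halts when $n$ observations have been taken. Any observations left over after level $p$ go to level $1$. This design is invariant.

Let $T_i$ be the stopping time at level $i$ when the budget is ignored. Given the first $k$ observations, the pairs $(T_i,Z_{iT_i}^2)$, $i>k$, are independent and identically distributed, with uniformly bounded second moments. Their conditional means are integrals against the normal density of $J$ standardized observations. By dominated convergence, these means are continuous in $(\hat\mu,\hat\sigma)$, so they tend in probability to $(r,v)$. Thus, for each $0<u<1$,
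\begin{equation*}
\frac1p\sum_{k<i\le up}(T_i-1)\to u(r-1),\qquad \frac1p\sum_{k<i\le up}Z_{iT_i}^2\to uv
\end{equation*}
in probability. The budget for replications is $(r-1+o(1))p$, so all of these levels are completed with probability tending to one.

Level $1$ contributes at most $D^{(1)}+3\ell(n)=o_P(p)$ to $G$. Each remaining level contributes at most $\sum_{j\le J}Z_{ij}^2$, so together they contribute at most $\{J(1-u)+o_P(1)\}p$. Letting $u\uparrow1$ shows that $G/p\to v$. By \eqref{cG}, $\hat c\to c$.

\section{Proof of Theorem \ref{thm:region}}\label{app:region}
Let $\bm r$ range over the finitely many vectors $(r_1,\dots,r_p)$ of positive integers with sum $n$.

\emph{Part 1.} Choose $c<c'<c''<h_*(r)$. Take the fixed design that minimizes $B(c';\bm r)$, with $c_A=c$. Then $\PR(\hat c\le c')\to1$ and $B(\hat c;\bm r)\to\infty$, so monotonicity gives $\min_{\bm r}B(c';\bm r)\to\infty$. Theorem \ref{thm:range} supplies invariant designs with $\hat c\to c''$ under $\cM_1$. For these designs, $\BF\ge\min_{\bm r}B(c';\bm r)$ with probability tending to one.

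\emph{Part 2.} Choose $h_*(r)<c'<c$. The same argument with the maximizing fixed design gives $\max_{\bm r}B(c';\bm r)\to0$. By Theorem \ref{thm:range}, $\PR(\hat c\le c')\to1$ under $\cM_1$ for all adaptive designs. Hence $\BF\to0$.

\emph{Part 3.} Let $-1<a<\nu/2-1$. Theorem 2.1 of \cite{Maruyama} states that the prior density proportional to $g^{\nu/2-a-2}(1+g)^{-\nu/2}$ gives
\begin{equation*}
\BF=\frac{\Gamma(p/2+a+1/2)\Gamma(\nu/2)}{\Gamma(a+1)\Gamma(\{n-1\}/2)}\left(\frac{W_T}{W_E}\right)^{\nu/2-a-1}.
\end{equation*}
Take $a+1=(1-\omega)\nu/2$ with $0<\omega<1$, and put $s=r-1$. Stirling's formula yields
\begin{equation*}
\frac2{\omega\nu}\log\BF=\log(1+\hat c)-L(\omega)+o(1),
\end{equation*}
where
\begin{equation*}
L(\omega)=\frac1{\omega s}\int_{(1-\omega)s}^s\log\left(1+\frac1x\right)dx-\log\left(1+\frac1s\right).
\end{equation*}
The function $L$ is continuous, with $L(0+)=0$ and $L(1-)=\log\{1+h(r)\}$. It remains to choose $\omega$ with $L(\omega)=\log(1+c_0)$.

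\section{Proof of Theorem \ref{thm:anytime}}\label{app:anytime}
\begin{center}{\bfseries preparation}\end{center}
The ratio $\Gamma(x)/(x^{x-1/2}e^{-x})$ is bounded away from $0$ and $\infty$ for $x\ge1/2$. The same is true of $n^{1/2}\Gamma(\{n-1\}/2)/\Gamma(n/2)$ for $n\ge2$. Substituting in \eqref{BF} gives
\begin{equation}\label{stirling}
2\log\fb=(\nu-1)\log(1+\hat c)-(p-1)\log\bar r+O(1),
\end{equation}
where the remainder is bounded by an absolute constant for all $p,\nu\ge1$. Note also that
\begin{equation}\label{penalty}
p\log\bar r=\nu\log\{1+h(\bar r)\},\qquad 0<\log\{1+h(\bar r)\}<1 .
\end{equation}

\begin{center}{\bfseries main part}\end{center}
\emph{Part 1(a).} Put $\Lambda=\nu\log_+(1+\hat c)$. By \eqref{stirling}, the bound \eqref{ville} follows once we show
\begin{equation}\label{goal}
\Lambda\preceq(1-2\delta)(p-1)\log\bar r
\end{equation}
for some $\delta>0$. Let $\widetilde W=\max(W_E,\nu/4)$. Lemma \ref{lem}(iv) gives $\nu\log(\widetilde W/W_E)\preceq0$. We divide the times into three ranges of $\bar r$.

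First consider large $\bar r$. We have
\begin{equation*}
1+\hat c\le1+\frac G{W_E}\le\left(1+\frac G{\widetilde W}\right)\frac{\widetilde W}{W_E}.
\end{equation*}
By Lemma \ref{lem}(ii) and $p\le2(p-1)$,
\begin{equation*}
\Lambda\preceq4G\preceq8(p-1)\{K_0+3\ell(\bar r)\}.
\end{equation*}
There is an absolute constant $r_1>2$ such that the right side is at most $\frac12(p-1)\log\bar r$ when $\bar r\ge r_1$. This proves \eqref{goal} in that range.

When $\bar r\le r_1$, $\log\bar r$ is bounded. By \eqref{penalty}, it is then enough to prove
\begin{equation}\label{goal2}
\Lambda\preceq(1-2\delta)\nu\log\{1+h(\bar r)\}.
\end{equation}
Since $W_T\le U$ and $\nu\log_+(U/n)\le(\nu/n)|U-n|$, Lemma \ref{lem}(i) gives, for every $\eta>0$,
\begin{equation}\label{split}
\Lambda\preceq\eta\nu+\nu\log_+(\nu/W_E).
\end{equation}

Next let $\bar r\le1.1$. Use \eqref{split} with $\eta=0.1$, and Lemma \ref{lem}(iv) with $b=e^{-0.8}<1/2$. This gives $\Lambda\preceq0.9\nu$. Since $\log\{1+h(\bar r)\}\ge10\log1.1>0.95$, \eqref{goal2} holds for small $\delta$.

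Finally let $1.1\le\bar r\le r_1$, and put $b_*=1/\{1+h_*(\bar r)\}\le1$. Then
\begin{equation}\label{WE}
\nu b_*-W_E=(n-U)+\{G-pV(\bar r)\}.
\end{equation}
As $n+p\le21\nu$, parts (i) and (iii) of Lemma \ref{lem} give $(\nu b_*-W_E)_+\preceq\eta\nu$ for every $\eta>0$. Also, $\log_+x\le(x-1)_+$ implies $\nu\log_+(\nu b_*/\widetilde W)\le4(\nu b_*-W_E)_+$. Writing
\begin{equation*}
\frac\nu{W_E}=\frac1{b_*}\cdot\frac{\nu b_*}{\widetilde W}\cdot\frac{\widetilde W}{W_E}
\end{equation*}
in \eqref{split}, we obtain
\begin{equation*}
\Lambda\preceq\nu\left[\log\{1+h_*(\bar r)\}+5\eta\right].
\end{equation*}
By Theorem \ref{thm:V}, $h-h_*$ is bounded away from zero on $[1.1,r_1]$. So \eqref{goal2} holds for small $\eta$ and $\delta$. A union bound over the three ranges proves \eqref{ville}.

By \eqref{ville}, $\sup_n\bar r^{\delta(p-1)}\fb$ is almost surely finite. Since $\bar r^{\,p-1}\ge(1+\nu/p)^{p/2}\ge(1+\nu)^{1/2}$, we conclude that $\fb\to0$ almost surely on $\{\nu\to\infty\}$.

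\emph{Part 1(b).} Observe $p$ levels once, and take one more observation at each of the $k$ levels closest to the grand mean. Let $p\to\infty$ with $k$ fixed. The first errors at the selected levels tend to zero in probability, so $W_E$ converges in law to $\chi_k^2/2$. Moreover, $W_T/n\to1$ and $(p-1)\log\bar r\to k$.

By \eqref{stirling}, there is an absolute constant $C_0$ such that, with $x_k=e^{-C_0}(4/e)^{k/2}$,
\begin{equation*}
\liminf_{p\to\infty}\PR(\fb>x_k)\ge\PR(\chi_k^2<k/2).
\end{equation*}
By Cram\'er's theorem, the right side equals $(4/e)^{-k/4+o(k)}=x_k^{-1/2+o(1)}$ as $k\to\infty$. This rules out $\kappa>1/2$.

\emph{Part 2.} The martingale $\sum_{t\le n}\alpha_{I_t}\epsilon_t$ has increments of bounded variance, so it is $o(n)$ almost surely. It follows that $W_T/n=1+c_A+o(1)$. Since $W_E\le U=n+o(n)$,
\begin{equation*}
1+\hat c\ge(1-1/\bar r)(1+c_A)(1+o(1)).
\end{equation*}
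As $c_A$ is bounded, \eqref{alt} forces $\liminf\nu/n>0$. By \eqref{stirling} and \eqref{penalty},
\begin{equation*}
2\log\fb\ge(\nu-1)\log\frac{1+\hat c}{1+h(\bar r)}-O(1)\to\infty
\end{equation*}
almost surely on the event \eqref{alt}.

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
\begin{center}{\bfseries preparation: random part}\end{center}
Let $\gamma$ be one of the four models without interaction, so that $k\le2p=o(n)$. Let $\bm P_\gamma$ be its projection matrix and put $N_\gamma=\|\bm P_\gamma\bm\epsilon\|^2$. We bound $N_\gamma$ by the method of mixtures \citep{RS,APS}.

Choose regressors $\bm x_t\in\mathbb R^k$ for $\cM_\gamma$ such that $\bm\Sigma_t=\sum_{s\le t}\bm x_s\bm x_s'$ is the identity at $t=pq$. By symmetry, all cells have the same leverage in the initial layout, so $\|\bm x_t\|^2=k/(pq)$ for every $t$. Hence $\mathrm{tr}\,\bm\Sigma_n=k\bar r$ and $\det\bm\Sigma_n\le\bar r^k$.

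Put $\bm b_t=\sum_{s\le t}\bm x_s\epsilon_s$. Given the first $pq$ observations,
\begin{equation*}
(2\pi)^{-k/2}\int e^{\bm\theta'\bm b_t-\bm\theta'\bm\Sigma_t\bm\theta/2}\,d\bm\theta
=(\det\bm\Sigma_t)^{-1/2}\exp(\bm b_t'\bm\Sigma_t^{-1}\bm b_t/2)
\end{equation*}
is a martingale for $t\ge pq$. The quadratic form on the right is $\chi_k^2$ at $t=pq$ and equals $N_\gamma$ at $t=n$. Markov's inequality therefore gives
\begin{equation}\label{N}
N_\gamma\le k(1+\log\bar r)+O_P(\sqrt k).
\end{equation}
Each row receives exactly $m$ errors. Taking them from an independent array indexed by rows, we also see that $N_{A+1}\sim\chi_p^2$.

Let $\bm\zeta$ be the vector of true means minus $\mu$. Its entries are bounded and predictable, so $\bm\zeta'\bm\epsilon=O_P(\sqrt n)$. By \eqref{N}, $|\bm\zeta'\bm P_\gamma\bm\epsilon|\le\|\bm\zeta\|N_\gamma^{1/2}=o_P(n)$. Thus
\begin{equation}\label{R}
R_\gamma/n=1+\|(\bm I-\bm P_\gamma)\bm\zeta\|^2/n+o_P(1).
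\end{equation}
The middle term is bounded, and it vanishes if $\cM_\gamma$ contains the true model. Otherwise it is bounded away from zero, as the first $pq$ observations already show. Note that \eqref{R} also covers $W_T=R_1$.

\begin{center}{\bfseries preparation: non-random part}\end{center}
By \eqref{stirling}, all five models satisfy
\begin{equation}\label{stirling2}
2\log\fb_\gamma=(n-k-1)\log(W_T/R_\gamma)-f(k)+O(1),
\end{equation}
where $f(k)=(k-1)\log(n/k)-(n-k-1)\log(1-k/n)$. For $1\le k\le2p$,
\begin{equation}\label{f}
f(k)=o(n),\qquad f'(k)=\log(n/k)+O(1)\ge\log q-O(1).
\end{equation}
For $p\le k\le2p$, we have more precisely $f'(k)=\log q+O(1)$.

\begin{center}{\bfseries main part}\end{center}
By \eqref{R}--\eqref{f}, $(2/n)\log\fb_\gamma=\log(W_T/R_\gamma)+o_P(1)$ for the four models without interaction. For the true model this equals $\log(W_T/n)+o_P(1)$. Hence every model that omits a true factor is eliminated.

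For the full model, regard the $pq$ cells as levels. Lemma \ref{lem} and \eqref{WE} give $(n-pq)/W_E\le1+h_*(r)+o_P(1)$. By \eqref{stirling} and \eqref{penalty},
\begin{equation*}
\frac2n\log\fb_{(A+1)(B+1)}\le\left(1-\frac1r\right)\left\{\log\frac{W_T}n+\log\frac{1+h_*(r)}{1+h(r)}\right\}+o_P(1).
\end{equation*}
Since $W_T/n\ge1-o_P(1)$ and $h_*(r)<h(r)$, the full model is eliminated too.

It remains to compare the true model $\gamma$ with a larger model $\gamma'$ without interaction. Let their dimensions be $k$ and $k+d$, and put $\Delta=R_\gamma-R_{\gamma'}=N_{\gamma'}-N_\gamma$. By \eqref{N}--\eqref{stirling2},
\begin{equation*}
2\log(\fb_{\gamma'}/\fb_\gamma)=(1+o_P(1))\Delta-\{f(k+d)-f(k)\}+O_P(d).
\end{equation*}
If $\gamma'$ adds factor $A$, or if $(\gamma,\gamma')=(1,B+1)$, then \eqref{N} gives $\Delta=O_P(d)$. By \eqref{f}, the right side then tends to $-\infty$. This proves part 1.

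The only comparison left is $(\gamma,\gamma')=(A+1,A+B+1)$, for which
\begin{equation}\label{critical}
2\log(\fb_{A+B+1}/\fb_{A+1})=(1+o_P(1))\Delta-(1+o_P(1))\,q\log q .
\end{equation}
From \eqref{N} and $N_{A+1}\sim\chi_p^2$ we get $\Delta\le p\log r+o_P(p)+O(q)$. This proves part 2(a).

For part 2(b), it suffices by \eqref{critical} to construct a design with $\Delta\ge p(\log r-o_P(1))$. We treat all rows independently and in the same way. Let $\bm e=(e_1,\dots,e_m)'$ be the errors in one row, where $e_t$ comes from column $t$ for $t\le q$. For given parameter values, these errors are functions of the observations.

Assign fixed scores $w_1,\dots,w_q$ to the columns, and let $x_t$ now denote the score of the column used at step $t$. Write $Q(\bm v)=\sum_t(v_t-\bar v)^2$. Using the scores as trial column effects in the additive model gives
\begin{equation}\label{Psi}
\Delta\ge\sum_{\rm rows}\Psi(\bm x),
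\end{equation}
where
\begin{equation*}
\Psi(\bm x)=Q(\bm e)-Q(\bm e-\bm x)=2\bm x'\bm e-2m\bar x\bar e-Q(\bm x).
\end{equation*}

We first consider an ideal sequence, given by the feedback rule in the example of inconsistent least squares in \cite{LW}. Put $x_t^*=0$ for $t\le q$, and for $t\ge q$ put
\begin{equation*}
x_{t+1}^*=-a_t,\qquad a_t=\frac1q\sum_{s\le q}e_s+\sum_{s=q+1}^t\frac{e_s}s .
\end{equation*}
By induction, $a_t$ is the mean of the first $t$ entries of $\bm e-\bm x^*$. The updating formula in \eqref{update} then shows that step $t+1$ adds $te_{t+1}^2/(t+1)$ to $Q(\bm e-\bm x^*)$. Hence
\begin{equation*}
E[\Psi(\bm x^*)]=\sum_{t=q+1}^m\frac1t\to\log r .
\end{equation*}
Each $a_t$ is centered normal with variance at most $2/q$, so $E\|\bm x^*\|^4=O(1)$. For any predictable square-integrable vector $\bm v$,
\begin{equation}\label{bounds}
E[(\bm v'\bm e)^2]=E\|\bm v\|^2,\qquad |m\bar v\bar e|\le\|\bm v\|\,|\sqrt m\,\bar e|,\qquad Q(\bm v)\le\|\bm v\|^2 .
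\end{equation}
Therefore $E[\Psi(\bm x^*)^2]=O(1)$. By Chebyshev's inequality, $p^{-1}\sum_{\rm rows}\Psi(\bm x^*)\to\log r$ in probability.

We now realize $\bm x^*$ approximately with the available columns. Let $L=\lfloor q^{1/5}\rfloor$. Give $2L^2+1$ of the columns the scores $l/(L\sqrt q)$, for integers $|l|\le L^2$, and give the other columns score zero. At each step $t>q$, use a column whose score is nearest to $x_t^*$.

The first $q$ steps contribute $\sum_jw_j^2\le3L^4/q\to0$ to $\|\bm x-\bm x^*\|^2$. For $t>q$,
\begin{equation*}
q(x_t-x_t^*)^2\le L^{-2}+(\sqrt q\,|x_t^*|-L)_+^2,
\end{equation*}
and the mean of the right side tends to zero uniformly in $t$. Since $m/q$ is bounded, $E\|\bm x-\bm x^*\|^2\to0$. Both sequences are predictable, so \eqref{bounds} and the Cauchy--Schwarz inequality give $E|\Psi(\bm x)-\Psi(\bm x^*)|\to0$. Hence $p^{-1}\sum_{\rm rows}\Psi(\bm x)\to\log r$ in probability. Together with \eqref{Psi}, this proves part 2(b).

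\end{document}
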